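\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\IC}{\mathrm{IC}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ulam}{\underline{\lambda}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{The Predictive Cost of Consistency for Information Criteria in Possibly High-Dimensional Multivariate Linear Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For normal multivariate regression with $n$ observations, $p$ responses ($p/n\to c_0<1$) and a fixed set of candidate models, some of them nested, we determine how much predictive accuracy must be given up when an estimator of the Kullback--Leibler risk has to select the true model. We consider criteria that score each model through its own sufficient statistic and err with probability at most $e^{-L}$ uniformly over strong signals, where $L\to\infty$. The cost is the worst-case regret of the predictive densities plus twice the worst-case bias. If the penalty has variance $e^{o(L)}$, the least cost is, up to $o(L)$, equal to $2L$ when $p\ll L\ll n$, and to an explicit multiple of $p$ when $L/p$ has a finite limit. This multiple is zero up to a sharp threshold. An exactly unbiased criterion attains the bound. For fixed $p$ and all subsets of $k$ variables, every nonrandom penalty, including that of Kono and Kubokawa, costs asymptotically at least $k$ times the minimum. An example shows that the variance condition cannot be dropped.
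\end{abstract}

\section{Introduction}

An information criterion is usually judged in one of two ways. It may be read as an estimator of predictive risk, like the AIC of Akaike (1973), or it may be asked to find the true model, like the BIC of Schwarz (1978). In the large-sample (LS) framework, the BIC is consistent and the AIC is not (Nishii, 1984). In the high-dimensional (HD) framework, where the number of responses grows with the sample size, these roles can be reversed (Yanagihara et al., 2015; Bai et al., 2022). Yanagihara (2019) obtained consistency in both frameworks by tuning the penalty. Kono and Kubokawa (2022) objected that a tuned penalty no longer estimates a risk. Their mixture prior information criterion (MPIC) is consistent in both frameworks and estimates, with a small bias, the Kullback--Leibler (KL) risk of an explicit predictive density. For a single response, Kawakubo et al. (2018) had derived consistent criteria that are exactly unbiased for the risk of a marginal likelihood.

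These works do not examine how good their predictive densities are. In the LS framework and with a proper prior, the risks in both grow at least like $\log n$, although a bounded risk is available. We ask whether some such loss is unavoidable, and how small it can be made.

Let $Y$ be an $n\times p$ matrix of responses and $X$ an $n\times k$ matrix of rank $k$, and suppose that
\[
Y\sim N_{n\times p}(X\Theta,\Sigma\otimes I_n),\qquad \theta=(\Theta,\Sigma).
\]
We write $f_\theta$ for the density of $Y$. For $j\subset\omega=\{1,\dots,k\}$, let $X_j$ consist of the $k_j$ columns indexed by $j$, and let $P_j$ be the projection onto their span. Model $j$ is the set $\Omega_j$ of all $\theta$ for which the rows of $\Theta$ outside $j$ vanish. Its maximum likelihood estimators are
\[
\hat\Theta_j=(X_j^\top X_j)^{-1}X_j^\top Y,\qquad \hat\Sigma_j=W_j/n,\qquad W_j=Y^\top(I_n-P_j)Y.
\]
The number $k$ and the family $\cJ\subset2^\omega$ of candidates are fixed, and $\cJ$ contains at least one pair $j\subsetneq j'$. All limits are taken as
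\begin{equation}\label{eq:asy}
n\to\infty,\qquad p/n\to c_0\in[0,1),
\end{equation}
which covers the LS and HD frameworks. We take $n$ large enough that $n>p+k+1$.

Let $\tilde Y$ be an independent copy of $Y$. A predictive density $\hat f_j(\tilde Y\mid Y)$ is any probability density in $\tilde Y$ that depends measurably on $Y$. Its risk, on the deviance scale, and the minimax risk of model $j$ are
\[
R_j(\theta)=2E_\theta\log\frac{f_\theta(\tilde Y)}{\hat f_j(\tilde Y\mid Y)},\qquad
\rho_j=\inf_{\hat f_j}\sup_{\theta\in\Omega_j}R_j(\theta).
\]
We estimate $E_\theta[-2\log\hat f_j(\tilde Y\mid Y)]$ by a criterion
\begin{equation}\label{eq:ic}
\IC(j)=n\log|\hat\Sigma_j|+np(\log2\pi+1)+m(j),
\end{equation}
where the penalty $m(j)$ is an arbitrary measurable function of $(\hat\Theta_j,\hat\Sigma_j)$. Thus the only restriction is that each model is scored through its own sufficient statistic. The selected model $\hat j$ minimizes $\IC$ over $\cJ$, with ties broken in any way. We call the family $\{(\hat f_j,m(j))\}_{j\in\cJ}$ a \emph{procedure}.

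Selection can succeed only if the true coefficients are not too small. Let
\[
\Xi_j=\Sigma^{-1/2}\Theta^\top X^\top(I_n-P_j)X\Theta\Sigma^{-1/2}
\]
be the noncentrality matrix, and let $\lambda_j$ be its smallest positive eigenvalue, with $\lambda_j=0$ if $\Xi_j=0$. For a given $\ulam=\ulam_n>0$, put
\[
\Omega_j^*=\{\theta\in\Omega_j:\lambda_{j'}\ge\ulam\text{ for all }j'\in\cJ\text{ with }j'\not\supset j\}.
\]
Kono and Kubokawa (2022) work with $\ulam$ of order $np$.

\begin{definition}
The regret, bias, penalty variance and error probability of a procedure are, respectively,
\begin{align*}
r&=\max_{j\in\cJ}\sup_{\theta\in\Omega_j}\{R_j(\theta)-\rho_j\},&
b&=\max_{j\in\cJ}\sup_{\theta\in\Omega_j}\bigl|E_\theta[\IC(j)+2\log\hat f_j(\tilde Y\mid Y)]\bigr|,\\
v&=\max_{j\in\cJ}\sup_{\theta\in\Omega_j}\Var_\theta m(j),&
\alpha&=\max_{j\in\cJ}\sup_{\theta\in\Omega_j^*}\Pr\nolimits_\theta(\hat j\ne j).
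\end{align*}
A quantity is set to $\infty$ if a moment in its definition is not finite. The procedure is uniformly consistent if $\alpha\to0$.
\end{definition}

As in the derivation of the AIC, the bias is assessed only when the model is correct. Note also that $r$, $b$ and $v$ refer to the whole model, whereas $\alpha$ refers only to strong signals.

Our main result finds the least value of $r+2b$, up to $o(L)$, among procedures with $\alpha\le e^{-L}$ and $\log(1+v)=o(L)$. It assumes that $L\to\infty$, that either $p\ll L\ll n$ or $L/p$ has a finite limit, and, for attainability, that $\ulam\gg L+p$. In the first regime the least value is $2L$. In the second it is an explicit multiple of $p$, which vanishes exactly when the limit of $L/p$ does not exceed a threshold. In particular, a bounded regret, a bounded bias and a bounded penalty variance rule out uniform consistency when $p$ is bounded. When $p\to\infty$ and $\ulam\gg p$, all three can be zero.

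The closest earlier lower bounds are those of Yang (2005) and Leeb and P\"otscher (2008), who showed that consistent selection makes the worst-case scaled risk of the \emph{selected} estimator diverge. We share with them the idea of changing measure to a nearby alternative. Our bound concerns a different object, the predictive densities of the individual candidates before selection. Unlike theirs, it is false without a regularity condition, as we show by an example. Matsuda (2022) studied the corrected AIC as an estimator of the KL loss, with the predictive density held fixed. We are not aware of an earlier lower bound that links the regret and bias of a criterion to its error probability. Our proofs use the Hunt--Stein averaging argument (Kiefer, 1957; Bondar and Milnes, 1981) and the priors of Kiefer and Schwartz (1965).

Section \ref{sec:new} constructs exactly unbiased criteria. Section \ref{sec:cons} states the lower bound and shows that these criteria attain it. Section \ref{sec:disc} treats nonrandom penalties, including the MPIC, and the role of the variance condition. Section \ref{sec:concl} lists what remains open. The proofs are in the appendix.

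\section{New Information Criterion}\label{sec:new}

\subsection{Derivation}\label{sec:deriv}

We start from a minimax predictive density. Fix $j$, and regress the $i$th column of $Y$ on $X_j$ and the preceding $i-1$ columns. Let $u_i$ be the residual sum of squares, which has $\nu_i=n-k_j-i+1$ degrees of freedom. Give the coefficients of these $p$ regressions the flat prior, and their residual standard deviations the priors $d\sigma_i/\sigma_i$. The marginal density is
\begin{equation}\label{eq:marg}
\bar f_j(Y)=2^{-p}|X_j^\top X_j|^{-p/2}\prod_{i=1}^p\pi^{-\nu_i/2}\,\Gamma(\nu_i/2)\,u_i^{-(\nu_i+p-i)/2}.
\end{equation}
Let $\bar f_j(Y,\tilde Y)$ be the same expression for the pooled sample of size $2n$. The posterior predictive density is $\hat f_j^\circ=\bar f_j(Y,\tilde Y)/\bar f_j(Y)$.

With $\psi$ the digamma function, put
\[
e_j=-n\sum_{i=1}^p\{\psi(\nu_i/2)+\log(2/n)\},\qquad m^\circ(j)=\rho_j+e_j.
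\]
On $\Omega_j$ we have $E_\theta[n\log|\hat\Sigma_j|]=n\log|\Sigma|-e_j$. Hence every procedure satisfies
\begin{equation}\label{eq:bias}
E_\theta[\IC(j)+2\log\hat f_j(\tilde Y\mid Y)]=E_\theta m(j)-e_j-R_j(\theta),\qquad\theta\in\Omega_j.
\end{equation}
Here and below, a function of $c$ is defined at $c=0$ by continuity.

\begin{theorem}\label{thm:minimax}
The density $\hat f_j^\circ$ has constant risk on $\Omega_j$ and is minimax. With $a_i(\nu)=(\nu+p-i)\psi(\nu/2)-2\log\Gamma(\nu/2)$,
\begin{equation}\label{eq:rho}
\rho_j=pk_j\log2-np+\sum_{i=1}^p\{a_i(\nu_i+n)-a_i(\nu_i)\}.
\end{equation}
Under \eqref{eq:asy}, $\rho_j=O(p^2)$ and $m^\circ(j')-m^\circ(j)=(k_{j'}-k_j)\,p\,\{\delta(c_0)+o(1)\}$, where
\[
\delta(c)=\log\frac{2}{1-c}-\frac{2-c}{c}\log\Bigl(1-\frac c2\Bigr)\ \ge\ \log2-\frac{\log(1-c)}{c}.
\]
\end{theorem}

The minimaxity is an instance of the Hunt--Stein theorem; see Liang and Barron (2004) for a single response. We include a proof because the lower bound needs a stronger form of it.

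Let $\IC^\circ$ be the criterion \eqref{eq:ic} with penalty $m^\circ$. Together with the densities $\hat f_j^\circ$, it has $r=b=v=0$. To increase the penalty without creating a bias, we have to increase the risk by the same amount. The next lemma allows this. Choose a nonzero vector $z$ with $X_j^\top z=0$, and let $\varsigma(\tilde Y)$ be the sign of the first entry of $z^\top\tilde Y$.

\begin{lemma}\label{lem:real}
Let $H(Y,\tilde Y)$ be bounded, measurable, nonnegative and invariant under $\tilde Y\mapsto(2P_j-I_n)\tilde Y$. Then there is a bounded function $t(Y)$ such that
\[
\hat f_j=\hat f_j^\circ\exp\{-H(Y,\tilde Y)/2+t(Y)\varsigma(\tilde Y)\}
\]
is a predictive density. Its risk is $\rho_j+E_\theta H$ for every $\theta\in\Omega_j$.
\end{lemma}

For $\gamma\ge0$, we propose
\begin{equation}\label{eq:new}
\IC^\gamma(j)=\IC^\circ(j)+\gamma1_{\mathcal B_j},\qquad
\mathcal B_j=\{\IC^\circ(j')<\IC^\circ(j)+\gamma\text{ for some }j'\in\cJ\text{ with }j'\subsetneq j\}.
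\end{equation}
A model is thus charged once if it fails to beat one of its submodels by the margin $\gamma$. Such comparisons with submodels recall the kick-one-out method of Nishii et al. (1988). For $j'\subset j$ we have $W_{j'}=W_j+\hat\Theta_j^\top X_j^\top(I_n-P_{j'})X_j\hat\Theta_j$, so \eqref{eq:new} is of the form \eqref{eq:ic}.

By Lemma \ref{lem:real} with $H=\gamma1_{\mathcal B_j}$, the criterion $\IC^\gamma$ is exactly unbiased for the mixture
\[
\hat f_j^\gamma=w_j\hat f_j^\circ+(1-w_j)\,2\hat f_j^\circ1\{\varsigma(\tilde Y)=1\},\qquad
w_j=1-\sqrt{1-e^{-\gamma}}\;1_{\mathcal B_j}.
\]
This procedure has $b=0$, $r\le\gamma$ and $v\le\gamma^2/4$.

\subsection{Examples}

The AIC, the BIC and the criterion of Yanagihara (2019) have nonrandom penalties, so $v=0$. The corrected AIC (Sugiura, 1978; Bedrick and Tsai, 1994), paired with the plug-in density, has $b=v=0$.

The approximate form of the MPIC has the nonrandom penalty
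\begin{equation}\label{eq:mpic}
m(j)=\frac{np(2k_j+p+1)}{n-p-k_j-1}-2\log w_j,\qquad w_j=\frac{p^{\varepsilon k_j}}{n^{\varepsilon k_j}+p^{\varepsilon k_j}},
\end{equation}
where we use the weight recommended by Kono and Kubokawa (2022), with $0<\varepsilon<1/2$. The full form adds a function of $(\hat\Theta_j,\hat\Sigma_j)$, which their assumptions make uniformly bounded. With a proper prior, both forms are therefore procedures in our sense, with bounded $v$.

\section{Consistency}\label{sec:cons}

We measure the strength of consistency by a sequence $L=L_n$ and require $\alpha\le e^{-L}$.

\begin{assumption}\label{ass:L}
$L\to\infty$ and $L/p\to\ell\in[0,\infty]$. If $\ell=\infty$, then $L/n\to0$.
\end{assumption}

\begin{assumption}\label{ass:signal}
$\ulam/(L+p)\to\infty$.
\end{assumption}

Under Assumption \ref{ass:L}, we have $p\to\infty$ if $\ell<\infty$, and $c_0=0$ if $\ell=\infty$. In both cases $L=O(n)$, and any $\ulam$ of order $np$ satisfies Assumption \ref{ass:signal}.

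For $x\ge x_c=-c^{-1}\log(1-c)$, define
\[
I_c(x)=\frac12\Bigl\{(1-c)(x-x_c)-\log\frac{1-e^{-cx}}{c}\Bigr\}.
\]
This function increases continuously from $0$ to $\infty$, and $I_0(x)=(x-1-\log x)/2$. Let $\cD$ be the set of differences $k_{j'}-k_j$ over candidates $j\subsetneq j'$, and let $d_0=\min\cD$. Put
\begin{equation}\label{eq:cost}
C_n=\begin{cases}2L,&\ell=\infty,\\ p\,\Psi,&\ell<\infty,\end{cases}
\qquad\Psi=\max_{d\in\cD}\ d\,\bigl\{I_{c_0}^{-1}(\ell/d)-\delta(c_0)\bigr\}_+.
\end{equation}
We have $\Psi=0$ if and only if $\ell\le d_0\kappa(c_0)$, where
\[
\kappa(c)=I_c(\delta(c))>0.
\]
For example, $\kappa(0)=\{\log2-\log(1+\log2)\}/2\approx0.083$ and $\kappa(0.3)\approx0.075$.

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{ass:L} holds, and let $\ulam>0$ be any sequence. Every sequence of procedures with $\alpha\le e^{-L}$ and $\log(1+v)=o(L)$ satisfies
\[
r+2b\ge C_n-o(L).
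\]
\end{theorem}

No invariance or Bayesian structure is assumed of the predictive densities, and stronger signals do not help. The next theorem shows that the bound is attained, however the cost is divided between regret and bias.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{ass:L} and \ref{ass:signal} hold. Fix $\epsilon>0$ and put $\gamma=C_n+\epsilon L$. The following statements hold for all large $n$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item The procedure $(\hat f_j^\gamma,\IC^\gamma)$ has $\alpha\le e^{-L}$, $b=0$, $r\le\gamma$ and $v=O(L^2)$. Moreover, $R_j(\theta)-\rho_j\le\gamma e^{-L}=o(1)$ for all $\theta\in\Omega_j^*$.
\item For any $r',b'\ge0$ with $r'+2b'=\gamma$, some procedure has $\alpha\le e^{-L}$, $r\le r'$, $b\le b'$ and $v=O(L^2)$.
\item If $\ell<d_0\kappa(c_0)$, then $(\hat f_j^\circ,\IC^\circ)$ has $\alpha\le e^{-L}$ and $r=b=v=0$.
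\end{enumerate}
\end{theorem}

Letting $\epsilon$ decrease slowly to zero gives the cost $C_n+o(L)$. By the last assertion of (1), the loss in prediction can be kept away from the true model when its signal is strong. The two theorems also separate the LS and HD frameworks.

\begin{corollary}\label{cor}
(1) If $p$, $b$ and $v$ are bounded and $\alpha\to0$, then $r\to\infty$.

(2) If $p\to\infty$ and $\ulam/p\to\infty$, then $\IC^\circ$ satisfies $p^{-1}\log\alpha\to-d_0\kappa(c_0)$. Every sequence of procedures with $r+2b=o(p)$ and $\log(1+v)=o(p)$ satisfies $\liminf p^{-1}\log\alpha\ge-d_0\kappa(c_0)$.
\end{corollary}

\section{Discussion}\label{sec:disc}

Kono and Kubokawa (2022) left open how the weight $w_j$ should best be chosen. In terms of $r+2b$, a nonrandom weight cannot be optimal when $p\ll L\ll n$ and there is a chain of three or more candidates, because the cost accumulates along the chain.

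\begin{theorem}\label{thm:nonrandom}
Suppose that Assumption \ref{ass:L} holds with $\ell=\infty$, and that $\cJ$ contains a chain $j_0\subsetneq j_1\subsetneq\dots\subsetneq j_h$. If the penalties are nonrandom and $\alpha\le e^{-L}$, then $r+2b\ge(2h-o(1))L$.
\end{theorem}

Take $p$ fixed, $\cJ=2^\omega$ and $\ulam$ of order $n$, so that $h=k$. The penalty \eqref{eq:mpic} is $2\varepsilon k_j\log n+O(1)$, and the tail estimates in Appendices \ref{app:upper} and \ref{app:nonrandom} give $\alpha=n^{-\varepsilon+o(1)}$. By \eqref{eq:bias}, a predictive density for which this penalty has bounded bias has risk $2\varepsilon k_j\log n+O(1)$ throughout $\Omega_j$. Its regret is then $2\varepsilon k\log n+O(1)$, which is first-order optimal among nonrandom penalties. The criterion \eqref{eq:new} achieves $\alpha\le n^{-\varepsilon}$ with no bias and with regret $(2+o(1))\varepsilon\log n$. Theorem \ref{thm:lower} shows that no further constant factor can be gained when $v=n^{o(1)}$.

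We turn to the condition on $v$. Without it, an exactly unbiased criterion can be uniformly consistent for predictive densities that are as close to minimax as we like.

\begin{theorem}\label{thm:var}
Suppose that Assumption \ref{ass:L} holds.
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item If $\ell=\infty$, then for any $\ulam>0$, every sequence of procedures with $\alpha\le e^{-L}$ satisfies
\begin{equation}\label{eq:trade}
\liminf\Biggl\{\sqrt{\frac{r+2b}{2L}}+\sqrt{\frac{\log(1+v)}{L}}\Biggr\}\ge1.
\end{equation}
\item Suppose also that Assumption \ref{ass:signal} holds, and let $\epsilon_n>0$ be arbitrary. For all large $n$, some procedure has $b=0$, $r\le\epsilon_n$, $\alpha\le e^{-L}$ and $v=O((L+p)^2e^L)$.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:trade} is sharp at both ends. A variance $e^{o(L)}$ forces a cost of $(2-o(1))L$, a cost of $o(L)$ forces a variance of $e^{(1-o(1))L}$, and each is attained. The penalty in (2) oscillates rapidly in $\log|\hat\Sigma_j|$. It is large with high probability, and rare negative values cancel its mean. Unbiasedness by itself therefore says little about how a criterion selects.

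\section{Concluding Remarks}\label{sec:concl}

We have found, to first order, the predictive cost of a prescribed error probability for criteria of the form \eqref{eq:ic} with penalty variance $e^{o(L)}$. It is positive in the LS framework, and in the HD framework it is zero until the error exponent reaches $d_0\kappa(c_0)p$.

Several questions remain. We do not know whether \eqref{eq:trade} is sharp between its endpoints. We have assumed normal errors and a fixed $k$, and we have not treated $L$ of order $n$ when $p=o(n)$. Finally, the densities of Lemma \ref{lem:real} give up accuracy on purpose. They show that the bound is sharp, and one would use $\hat f_j^\circ$ for actual prediction.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, 267--281.
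\item Anderson, T. W. (2003). \emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley.
\item Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2022). Asymptotics of AIC, BIC and $C_p$ model selection rules in high-dimensional regression. \emph{Bernoulli} 28, 2375--2403.
\item Bedrick, E. J. and Tsai, C.-L. (1994). Model selection for multivariate regression in small samples. \emph{Biometrics} 50, 226--231.
\item Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups. \emph{Z. Wahrsch. Verw. Gebiete} 57, 103--128.
\item Greenleaf, F. P. (1969). \emph{Invariant Means on Topological Groups and Their Applications}. Van Nostrand.
\item Kawakubo, Y., Kubokawa, T. and Srivastava, M. S. (2018). A variant of AIC based on the Bayesian marginal likelihood. \emph{Sankhy\=a B} 80, 60--84.
\item Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. \emph{Ann. Math. Statist.} 28, 573--601.
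\item Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \emph{Ann. Math. Statist.} 36, 747--770.
\item Kono, H. and Kubokawa, T. (2022). Consistent Bayesian information criterion based on a mixture prior for possibly high-dimensional multivariate linear regression models. arXiv:2208.09157.
\item Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics} 142, 201--211.
\item Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. \emph{IEEE Trans. Inform. Theory} 50, 2708--2726.
\item Matsuda, T. (2022). Inadmissibility of the corrected Akaike information criterion. arXiv:2211.09326.
\item Nishii, R. (1984). Asymptotic properties of criteria for selection of variables in multiple regression. \emph{Ann. Statist.} 12, 758--765.
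\item Nishii, R., Bai, Z. D. and Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. \emph{Hiroshima Math. J.} 18, 451--462.
\item Schwarz, G. (1978). Estimating the dimension of a model. \emph{Ann. Statist.} 6, 461--464.
\item Sugiura, N. (1978). Further analysis of the data by Akaike's information criterion and the finite corrections. \emph{Comm. Statist. Theory Methods} 7, 13--26.
\item Yanagihara, H. (2019). Evaluation of consistency of model selection criteria in multivariate linear regression models by large-sample and high-dimensional asymptotic theory under nonnormality. \emph{J. Japan Statist. Soc.} 49.
\item Yanagihara, H., Wakaki, H. and Fujikoshi, Y. (2015). A consistency property of the AIC for multivariate linear models when the dimension and the sample size are large. \emph{Electron. J. Stat.} 9, 869--897.
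\item Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. \emph{Biometrika} 92, 937--950.
\end{list}}

\appendix
\section{Proofs}

The standard facts on Wishart, Wilks and Hotelling distributions used below can be found in Anderson (2003).

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

We first describe the group structure, with $n$, $p$ and $j$ fixed. Let $G$ consist of the pairs $g=(B,A)$, where $B$ is $k_j\times p$ and $A=(A_{il})$ is $p\times p$ upper triangular with positive diagonal. It acts by $gY=X_jB+YA$, and its product is
\[
(B,A)(B',A')=(B+B'A,\ A'A).
\]
If $Y$ has independent standard normal entries, then $gY$ follows model $j$ with coefficients $B$ and covariance $A^\top A$. We identify $G$ with $\Omega_j$ in this way and write $\iota$ for the identity.

The measure $d\mu=\prod_iA_{ii}^{-(p-i+1)}\,dB\,dA$ is right invariant. In the $i$th regression of Section \ref{sec:deriv}, we have $\sigma_i=A_{ii}$. The coefficients of the preceding columns are obtained from $(A_{1i},\dots,A_{i-1,i})^\top$ by applying the inverse of the leading $(i-1)\times(i-1)$ block of $A$, and those of $X_j$ are a translate of the $i$th column of $B$. The Jacobian of this change of variables is $\prod_iA_{ii}^{p-i}$, so $\mu$ is the prior of Section \ref{sec:deriv}. Integrating each regression gives \eqref{eq:marg}, since the $i$th design has Gram determinant $|X_j^\top X_j|u_1\cdots u_{i-1}$.

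Let $\hat g(Y)=(\hat\Theta_j,\hat A)\in G$, where $\hat A^\top\hat A=W_j$. Then $\hat g(gY)=g\hat g(Y)$.

The group $G$ is solvable and $\sigma$-compact. Such a group has compact sets $F_1,F_2,\dots$ of positive measure with
\begin{equation}\label{eq:folner}
\mu(F_\tau g\,\triangle\,F_\tau)/\mu(F_\tau)\to0\quad(\tau\to\infty)\qquad\text{for every }g\in G
\end{equation}
(Greenleaf, 1969; Bondar and Milnes, 1981). A left translation multiplies $\mu$ by a constant, so \eqref{eq:folner} is preserved if each $F_\tau$ is replaced by any left translate. Let $g_\tau$ be distributed according to $\mu$ restricted to $F_\tau$ and normalized.

Under $\theta\in\Omega_j$, the variable $u_i/\sigma_i^2$ is $\chi^2_{\nu_i}$, and its pooled version is $\chi^2_{\nu_i+n}$. We substitute $E\log\chi^2_\nu=\log2+\psi(\nu/2)$ into \eqref{eq:marg} and note that pooling multiplies $|X_j^\top X_j|$ by $2^{k_j}$. This shows that the risk of $\hat f_j^\circ$ is the right-hand side of \eqref{eq:rho}, which we call $\rho^\circ$ for the moment.

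\begin{lemma}\label{lem:avg}
For every predictive density $\hat f_j$ and every sequence satisfying \eqref{eq:folner}, $\liminf_\tau E[R_j(g_\tau)]\ge\rho^\circ$.
\end{lemma}

\begin{proof}
Put $\varrho=\hat f_j/\hat f_j^\circ$ and $J=1\{\hat g(Y)\in F_\tau\}$. Since $\int f_g(Y)f_g(\tilde Y)\,d\mu(g)=\bar f_j(Y)\hat f_j^\circ(\tilde Y\mid Y)$, Tonelli's theorem and right invariance give
\[
\int E_g[J\varrho]\,d\mu(g)=\int J\,\bar f_j(Y)\,dY=\int E_g[J]\,d\mu(g)=E_\iota\,\mu(F_\tau\hat g(Y)^{-1})=\mu(F_\tau).
\]
Now let $Y=g_\tau Y^0$ and $\tilde Y=g_\tau\tilde Y^0$, where $Y^0$ and $\tilde Y^0$ have density $f_\iota$ and $g_\tau,Y^0,\tilde Y^0$ are independent. The display shows that $E[J\varrho]\le1$.

By \eqref{eq:marg}, $\hat f_j^\circ$ is equivariant. Hence the KL divergence of $\hat f_j^\circ(\cdot\mid Y)$ from $f_{g_\tau}$ is a function $D(Y^0)\ge0$ of $Y^0$ alone, with mean $\rho^\circ/2$. On $\{J=0\}$ we bound the KL divergence of $\hat f_j$ below by zero, and on $\{J=1\}$ we use $-\log\varrho\ge1-\varrho$. This gives
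\[
\tfrac12E[R_j(g_\tau)]\ge E[JD(Y^0)]+E[J]-E[J\varrho]\ge E[JD(Y^0)]+E[J]-1.
\]
By \eqref{eq:folner}, $E[J\mid Y^0]=\mu(F_\tau\cap F_\tau\hat g(Y^0)^{-1})/\mu(F_\tau)\to1$. Dominated convergence completes the proof.
\end{proof}

The lemma shows that $\rho_j=\rho^\circ$. Under \eqref{eq:asy}, all $\nu_i$ are of order $n$. Since $\psi'(x)=x^{-1}+O(x^{-2})$, for $\nu_i\le\nu\le\nu_i+n$ we have
\[
a_i'(\nu)=\tfrac12(\nu+p-i)\psi'(\nu/2)=1+O(p/n).
\]
Therefore $\rho_j=O(p^2)$.

Finally, regard $k_j$ as a real variable in $[0,k]$, and write $c_n=p/n$. Then
\begin{align*}
\frac{\partial m^\circ}{\partial k_j}
&=p\log2+\frac12\sum_{i=1}^p(n+\nu_i+p-i)\Bigl\{\psi'\Bigl(\frac{\nu_i}2\Bigr)-\psi'\Bigl(\frac{\nu_i+n}2\Bigr)\Bigr\}\\
&=p\log2+\sum_{i=1}^p\Bigl\{\frac{c_n}{1-i/n}+\frac{2-c_n}{2-i/n}+O(n^{-1})\Bigr\}=p\{\delta(c_0)+o(1)\}.
\end{align*}
The inequality for $\delta(c)$ follows by averaging $c/(1-u)+(2-c)/(2-u)\ge1/(1-u)$ over $u\in[0,c]$. \qed

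\subsection{Proof of Lemma \ref{lem:real}}

Let $Z(Y)=\int\hat f_j^\circ e^{-H/2}\,d\tilde Y$. This is at most one and is bounded away from zero, so $\cosh t(Y)=1/Z(Y)$ has a bounded solution $t(Y)\ge0$. The reflection $\tilde Y\mapsto(2P_j-I_n)\tilde Y$ preserves Lebesgue measure, $H$ and $\hat f_j^\circ$, and it changes the sign of $\varsigma$. Hence $\int\hat f_j\,d\tilde Y=Z(Y)\cosh t(Y)=1$. For $\theta\in\Omega_j$, the sign $\varsigma(\tilde Y)$ has mean zero and is independent of $Y$. Thus
\[
R_j(\theta)=\rho_j+E_\theta[H-2t(Y)\varsigma(\tilde Y)]=\rho_j+E_\theta H.
\]
\qed

\subsection{Proofs of Theorem \ref{thm:lower} and Theorem \ref{thm:var} (1)}

For $j\subsetneq j'\subset\omega$, write
\[
S=S(j,j')=n\log\frac{|W_j|}{|W_{j'}|},\qquad d=k_{j'}-k_j,\qquad\Delta=m^\circ(j')-m^\circ(j).
\]
For $0\le t<1-c_0$, put
\[
\sigma(t)=\int_0^1\frac{du}{1-t-c_0u},\qquad\Phi(t)=\frac12\int_0^t\sigma(u)\,du.
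\]
The function $\sigma$ increases from $x_{c_0}$ to $\infty$. Direct differentiation gives $I_{c_0}'(\sigma(t))=t/2$, and hence
\begin{equation}\label{eq:legendre}
I_{c_0}(\sigma(t))=t\Phi'(t)-\Phi(t).
\end{equation}
We need two lemmas. The first collects distributional facts about $S$.

\begin{lemma}\label{lem:S}
(1) On $\Omega_j$, the law of $S$ does not depend on $\theta$. Uniformly on compact subsets of $[0,1-c_0)$, the function $K(t)=\log Ee^{tS/2}$ satisfies
\[
K(t)=dp\{\Phi(t)+o(1)\},\qquad2K'(t)=dp\{\sigma(t)+o(1)\},\qquad K''(t)=O(p).
\]
(2) On $\Omega_{j'}$, we have $S\ge n\log(1+\xi/\zeta)$ in the stochastic order, where $\xi\sim\chi^2_p(\|\Xi_j\|)$ and $\zeta\sim\chi^2_{n-k_{j'}-p+1}$ are independent and $\|\cdot\|$ is the spectral norm. Also, $ES^2=O((p+\|\Xi_j\|)^2)$.
\end{lemma}

\begin{proof}
(1) The ratio $|W_{j'}|/|W_j|$ is distributed as a product of independent variables with laws $\mathrm{Beta}((n-k_{j'}+i-p)/2,\,p/2)$, $i=1,\dots,d$. Therefore
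\[
K'(t)=\frac n4\sum_{i=1}^d\int_0^p\psi'\Bigl(\frac{n(1-t)-k_{j'}+i-u}{2}\Bigr)du.
\]
The claims follow from $K(0)=0$, $x\psi'(x)\to1$ and $\psi''(x)=O(x^{-2})$.

(2) We have $W_j=W_{j'}+\sum_{i=1}^dz_iz_i^\top$, where $z_i=Y^\top o_i$ for an orthonormal basis $o_1,\dots,o_d$ of the range of $P_{j'}-P_j$. The $z_i$ are independent of $W_{j'}$. Choose $o_1$ to be a leading left singular vector of $(P_{j'}-P_j)X\Theta\Sigma^{-1/2}$. Then
\[
n\log(1+z_1^\top W_{j'}^{-1}z_1)\le S\le n\sum_{i=1}^dz_i^\top W_{j'}^{-1}z_i.
\]
Each quadratic form is distributed as the ratio of a noncentral $\chi^2_p$ variable to an independent $\zeta$. The noncentrality is $\|\Xi_j\|$ for $i=1$ and is no larger for the other $i$. Both claims follow.
\end{proof}

The second lemma is a finite-sample inequality. The difficulty is that $r$, $b$ and $v$ say nothing about $m(j)$ when model $j$ is false. We overcome it by averaging over the group, which makes the law of $(\hat\Theta_j,\hat\Sigma_j)$ almost the same under both models.

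\begin{lemma}\label{lem:key}
Let $j\subsetneq j'$ be candidates. Let $\PP$ and $\QQ$ be mixtures of distributions in models $j$ and $j'$, respectively, with $\QQ\ll\PP$. Suppose that
\[
a=E_\QQ S-\Delta-r-2b>0,\qquad
V=3\Bigl\{\Var_\QQ S+2v+2\bigl(\max_{j''\in\cJ}\rho_{j''}+r+2b\bigr)^2\Bigr\}<\infty.
\]
Then, for every $q>1$ for which the last expectation below is finite,
\begin{equation}\label{eq:key}
\frac{a^2}{a^2+V}\le\alpha^{1-1/q}\,\bigl\{E_\PP(d\QQ/d\PP)^q\bigr\}^{1/q}.
\end{equation}
\end{lemma}

\begin{proof}
We use the group $G$ of model $j$. Throughout the proof, $n$ is fixed and limits refer to $\tau\to\infty$.

\emph{Step 1: we may assume that $F_\tau\subset\Omega_j^*$.}
For a candidate $j''\not\supset j$, the matrix $(I_n-P_{j''})X_jB$ has rank at most $\min(p,|j\setminus j''|)$, with equality for almost every $B$. Choose $B_0$ for which equality holds for all such $j''$. Left translation by $(xB_0,I_p)$ sends $(B,A)$ to $(xB_0+B,A)$. As $x\to\infty$, all positive singular values of $(I_n-P_{j''})X_j(xB_0+B)A^{-1}$ diverge, uniformly on the compact set $F_\tau$. Hence some left translate of $F_\tau$ lies in $\Omega_j^*$.

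\emph{Step 2: change of measure.}
Let $\mathcal E=\{\IC(j')<\IC(j)\}$. With $Y$ independent of $g_\tau$, let $\PP_\tau$ and $\QQ_\tau$ be the laws of $g_\tau Y$ for $Y\sim f_\iota$ and $Y\sim\QQ$, respectively. By Step 1, $\PP_\tau(\mathcal E)\le\alpha$. Also, $\QQ_\tau$ is a mixture of distributions in model $j'$.

Put $U(Y)=\hat g(Y)^{-1}Y$. This statistic is invariant, so it has the same law under $f_\iota$ as under $\PP$. Let $\PP_\tau'$ and $\QQ_\tau'$ be the laws of $g_\tau U(Y)$ for $Y\sim\PP$ and $Y\sim\QQ$. We have $g_\tau Y=\{g_\tau\hat g(Y)\}U(Y)$, and given $Y$, the element $g_\tau\hat g(Y)$ follows the normalized restriction of $\mu$ to $F_\tau\hat g(Y)$. By \eqref{eq:folner} and dominated convergence,
\begin{equation}\label{eq:tv}
\|\PP_\tau-\PP_\tau'\|_{\rm TV}\to0,\qquad\|\QQ_\tau-\QQ_\tau'\|_{\rm TV}\to0.
\end{equation}
H\"older's inequality, applied to the function $\Pr(g_\tau U(Y)\in\mathcal E\mid Y)\in[0,1]$, gives
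\[
\QQ_\tau'(\mathcal E)\le\PP_\tau'(\mathcal E)^{1-1/q}\{E_\PP(d\QQ/d\PP)^q\}^{1/q}.
\]
Hence $\limsup\QQ_\tau(\mathcal E)$ is at most the right-hand side of \eqref{eq:key}.

\emph{Step 3: a lower bound on $\QQ_\tau(\mathcal E)$.}
Since $\hat g(g_\tau U(Y))=g_\tau$, the statistic $\hat g$ has the same law under $\PP_\tau'$ and $\QQ_\tau'$. The penalty $m(j)$ is a function of $\hat g$. By \eqref{eq:tv}, we can therefore couple $Y\sim\QQ_\tau$ with a variable $m_\tau$ that has the $\PP_\tau$-law of $m(j)$ and equals $m(j)$ with probability $1-o(1)$. Put
\[
T=m(j')-m_\tau-S.
\]
Then $T=\IC(j')-\IC(j)$ with probability $1-o(1)$.

The statistic $S$ is invariant, so its law under $\QQ_\tau$ is its law under $\QQ$. By \eqref{eq:bias} and Lemma \ref{lem:avg},
\[
Em(j')\le m^\circ(j')+r+b,\qquad Em_\tau\ge m^\circ(j)-b-o(1).
\]
Thus $ET\le-a+o(1)$. By \eqref{eq:bias} again, $E_\theta m(j)$ lies in $[e_j-b,\ e_j+\rho_j+r+b]$ for $\theta\in\Omega_j$, and similarly for $j'$. The law of total variance gives $\Var m_\tau\le v+(\rho_j+r+2b)^2$ and the analogous bound for $m(j')$. Hence $\Var T\le V$. Cantelli's inequality yields
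\[
\liminf\QQ_\tau(\mathcal E)=\liminf\Pr(T<0)\ge a^2/(a^2+V).\qedhere
\]
\end{proof}

\emph{Proof of Theorem \ref{thm:var} (1).}
It suffices to consider a subsequence along which
\[
(r+2b)/(2L)\to x<1,\qquad L^{-1}\log(1+v)\to y<\infty,
\]
and to show that $y\ge(1-\sqrt x)^2$. Fix candidates $j\subsetneq j'$ and $x'\in(x,1)$, and put $\lambda=2x'L$. Let $\PP$ have density $f_\iota$. Let $\QQ$ be obtained from $\PP$ by adding $\sqrt\lambda\,o$ to the first column of $Y$, where $o$ is a unit vector in the range of $P_{j'}-P_j$. Then $\|\Xi_j\|=\lambda$ under $\QQ$, and
\[
E_\PP(d\QQ/d\PP)^q=e^{q(q-1)\lambda/2}.
\]
Since $p=o(L)$ and $L=o(n)$, we have $n\log(1+\xi/\zeta)/\lambda\to1$ in probability. Lemma \ref{lem:S} (2) and Fatou's lemma give $E_\QQ S\ge(1-o(1))\lambda$ and $\Var_\QQ S=O(L^2)$. By Theorem \ref{thm:minimax}, $\Delta=o(L)$ and the minimax risks are $O(L^2)$. Thus $a\ge(2x'-2x-o(1))L$ and $V=O(v+L^4)$.

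Taking logarithms in \eqref{eq:key} and dividing by $L$, we obtain
\[
-y\le-(1-1/q)+(q-1)x'.
\]
The choice $q=1/\sqrt{x'}$ gives $y\ge(1-\sqrt{x'})^2$. Let $x'\downarrow x$. \qed

\medskip
\emph{Proof of Theorem \ref{thm:lower}.}
The case $\ell=\infty$ follows from \eqref{eq:trade}, and the case $\ell=0$ is trivial. Let $0<\ell<\infty$, and suppose that $(r+2b)/p\to x<\Psi$ along a subsequence. By \eqref{eq:cost}, there are candidates $j\subsetneq j'$ and a number $t\in(0,1-c_0)$ such that
\begin{equation}\label{eq:t}
\delta(c_0)+x/d<\sigma(t)<I_{c_0}^{-1}(\ell/d).
\end{equation}
Here we used $\sigma(0)=x_{c_0}<\delta(c_0)$. Put $s=\lfloor nt\rfloor$ and $t_n=s/n$.

We use the following priors of Kiefer and Schwartz (1965). For model $j$, draw a $p\times s$ matrix $\eta$ with density proportional to $|I_p+\eta\eta^\top|^{-(n-k_j)/2}$, and set $\Sigma=(I_p+\eta\eta^\top)^{-1}$. Given $\eta$, let the mean of $Y$ be $O_jN$, where the columns of $O_j$ are an orthonormal basis of the range of $P_j$ and the rows of $N$ are independent $N_p(0,I_p-\Sigma)$ vectors. Given $\eta$, the matrix $O_j^\top Y$ is then standard normal and independent of the residuals. The resulting mixture $\PP$ has density proportional to
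\[
f_\iota(Y)\int\exp\{-\tfrac12\tr(\eta^\top W_j\eta)\}\,d\eta\ \propto\ f_\iota(Y)\,|W_j|^{-s/2}.
\]
The last function is integrable when $s<n-k_j-p+1$, which holds for large $n$. By Tonelli's theorem the prior is then proper. Let $\QQ$ be the same construction for model $j'$. Then
\[
\frac{d\QQ}{d\PP}=\exp\{t_nS/2-K(t_n)\}.
\]
It follows that
\[
E_\QQ S=2K'(t_n),\qquad\Var_\QQ S=4K''(t_n),\qquad E_\PP(d\QQ/d\PP)^q=e^{K(qt_n)-qK(t_n)}.
\]
By Theorem \ref{thm:minimax}, Lemma \ref{lem:S} (1) and \eqref{eq:t}, $a/p$ has a positive limit, and $V=O(v+p^4)=e^{o(p)}$.

Take $q>1$ with $qt<1-c_0$. Taking logarithms in \eqref{eq:key} and dividing by $p$, we obtain
\[
\ell\le d\,\frac{\Phi(qt)-q\Phi(t)}{q-1}.
\]
As $q\downarrow1$, the right-hand side tends to $d\,I_{c_0}(\sigma(t))$ by \eqref{eq:legendre}. This contradicts \eqref{eq:t}. \qed

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor}}\label{app:upper}

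Let $j_*\in\cJ$ and $\theta\in\Omega_{j_*}^*$. All bounds below are uniform in $\theta$. For $j\supsetneq j_*$ and fixed $t\in(0,1-c_0)$, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\Pr(S(j_*,j)\ge x)\le\exp\{K(t)-tx/2\}.
\end{equation}
In particular, for a sufficiently large constant $C$,
\begin{equation}\label{eq:crude}
\Pr(S(j_*,j)\ge C(L+p))\le e^{-2L}.
\end{equation}

\begin{lemma}\label{lem:under}
Under Assumptions \ref{ass:L} and \ref{ass:signal}, for every candidate $j\not\supset j_*$ and every constant $C'$,
\[
\Pr\{n\log(|W_j|/|W_{j_*}|)\le C'(L+p)\}=o(e^{-L}).
\]
\end{lemma}

\begin{proof}
The statistic equals $S(j,\omega)-S(j_*,\omega)$, where $S(\omega,\omega)=0$. The second term is controlled by \eqref{eq:crude}. To the first we apply Lemma \ref{lem:S} (2), with $\|\Xi_j\|\ge\ulam$. We have $\Pr(\xi<\ulam/4)\le e^{-\ulam/8}$. Since $L=O(n)$, we also have $\Pr(\zeta>C''n)\le e^{-2L}$ for a large constant $C''$. Outside an event of probability $o(e^{-L})$, therefore,
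\[
S(j,\omega)\ge n\log\{1+\ulam/(4C''n)\}.
\]
The ratio of this bound to $L+p$ diverges, because $(L+p)/n$ is bounded and $\ulam/(L+p)\to\infty$.
\end{proof}

Let $\gamma=C_n+\epsilon L$, or let $\gamma=0$ in the situation of part (3). In both cases $\gamma=O(L)$. Let $\mathcal A$ be the event that
\[
\IC^\circ(j)+\gamma>\IC^\circ(j_*)\ \text{ for all candidates }j\supsetneq j_*,\qquad
\IC^\circ(j)>\IC^\circ(j_*)+\gamma\ \text{ for all candidates }j\not\supset j_*.
\]
On $\mathcal A$, the event $\mathcal B_{j_*}$ fails and $\mathcal B_j$ holds for every $j\supsetneq j_*$. Hence $j_*$ is the unique minimizer of $\IC^\gamma$. We show that $\Pr(\mathcal A^c)=o(e^{-L})$.

The second group of inequalities is covered by Lemma \ref{lem:under}, since differences of $m^\circ$ are $O(p)$. An inequality in the first group fails when $S(j_*,j)\ge\Delta+\gamma$, where $\Delta=dp\{\delta(c_0)+o(1)\}$ and $d\in\cD$.

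If $\ell=\infty$, then $\gamma=(2+\epsilon)L$ and $K(t)=o(L)$. We use \eqref{eq:chernoff} with $t\in(2/(2+\epsilon),1)$.

If $\ell<\infty$, then \eqref{eq:chernoff} and \eqref{eq:legendre} give, for each $x>x_{c_0}$,
\[
\Pr\{S(j_*,j)\ge dp(x+o(1))\}\le\exp\{-dp\,I_{c_0}(x)+o(p)\}.
\]
When $\ell<d_0\kappa(c_0)$, take $x=\delta(c_0)$. Otherwise $\ell>0$, and we take $x=\delta(c_0)+(\Psi+\epsilon\ell)/d$, which exceeds $I_{c_0}^{-1}(\ell/d)$. In both cases $d\,I_{c_0}(x)>\ell$, so the probability is $o(e^{-L})$.

This proves $\alpha\le e^{-L}$ in parts (1) and (3). The values of $b$, $r$ and $v$ were found in Section \ref{sec:deriv}, and $R_{j_*}(\theta)-\rho_{j_*}=\gamma\Pr(\mathcal B_{j_*})\le\gamma e^{-L}$.

For part (2), use the criterion $\IC^\gamma-b'$, which selects the same model, and the densities of Lemma \ref{lem:real} with $H=r'1_{\mathcal B_j}$. The regret is at most $r'$. By \eqref{eq:bias}, the bias at $\theta$ is $2b'\Pr_\theta(\mathcal B_j)-b'\in[-b',b']$. This proves the theorem.

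For Corollary \ref{cor} (1), apply Theorem \ref{thm:lower} with $L=\min\{\log(1/\alpha),\sqrt n\}$. For (2), take $L=\ell p$. Theorem \ref{thm:upper} (3) applies for every positive $\ell<d_0\kappa(c_0)$. For $\ell>d_0\kappa(c_0)$, Theorem \ref{thm:lower} excludes $\alpha\le e^{-L}$ along any subsequence. \qed

\subsection{Proof of Theorem \ref{thm:nonrandom}}\label{app:nonrandom}

Let $j\subsetneq j'$ be consecutive members of the chain. Take $\theta\in\Omega_j^*$, which is nonempty by Step 1 in the proof of Lemma \ref{lem:key}. Then $\Pr_\theta\{S>m(j')-m(j)\}\le e^{-L}$.

In Lemma \ref{lem:S} (2), $\xi$ is stochastically at least $\chi_1^2$, and $\Pr(\zeta\le n)\ge1/2$. Since $L=o(n)$, for fixed $x\in(0,1)$ we obtain
\[
\Pr\nolimits_\theta(S>2xL)\ge\tfrac12\Pr\{\chi_1^2>2xL(1+o(1))\}=e^{-(x+o(1))L}.
\]
Hence $m(j')-m(j)\ge2xL$ for large $n$, and $m(j_h)-m(j_0)\ge2hxL$.

On the other hand, \eqref{eq:bias} gives $m(j_h)\le m^\circ(j_h)+r+b$. Since $\sup_\theta R_{j_0}(\theta)\ge\rho_{j_0}$, it also gives $m(j_0)\ge m^\circ(j_0)-b$. Thus $r+2b\ge2hxL-O(p)$, and we let $x\uparrow1$. \qed

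\subsection{Proof of Theorem \ref{thm:var} (2)}

Let $M=C(L+p)$, with $C$ as in \eqref{eq:crude}, and let $\phi=e^{-L}/(4|\cJ|)$. Define
\[
\chi(x)=1-\phi^{-1}1\{x-\lfloor x\rfloor<\phi\}.
\]
This function has period one, has mean zero over a period, and satisfies $|\chi|\le1/\phi$. We use the penalty
\[
m(j)=m^\circ(j)+\epsilon_n/2+k_jM\chi(\beta\log|W_j|).
\]
For each $n$, we first choose a constant $\bar\lambda$ and then a sufficiently large frequency $\beta$.

For a real random variable $Z$, let $\varepsilon_\beta(Z)$ be the supremum over $0\le u\le1/\beta$ of the total variation distance between the laws of $Z$ and $Z+u$. Since $\int_0^1\chi(y+u)\,du=0$ for every $y$,
\begin{equation}\label{eq:equi}
\sup_x|E\chi(\beta(Z+x))|\le2\varepsilon_\beta(Z)/\phi,\qquad
\Pr\{\chi(\beta Z)\ne1\}\le\phi+2\varepsilon_\beta(Z).
\end{equation}

\emph{Regret and bias.}
Let $\tilde W_j=\tilde Y^\top(I_n-P_j)\tilde Y$ and $Z_j=\log(|W_j|/|W_j+\tilde W_j|)$. On $\Omega_j$, the variable $Z_j$ is independent of $W_j+\tilde W_j$ and has an absolutely continuous law that does not depend on $\theta$. In particular, $\varepsilon_\beta(Z_j)\to0$ as $\beta\to\infty$. Put
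\[
\bar\chi_j(x)=E\chi(\beta(Z_j+x)),\qquad H_j=\epsilon_n/2+k_jM\bar\chi_j(\log|W_j+\tilde W_j|).
\]
By \eqref{eq:equi}, $0\le H_j\le\epsilon_n$ for large $\beta$. By independence, $E_\theta H_j=E_\theta m(j)-m^\circ(j)$ on $\Omega_j$. The function $H_j$ is invariant under the reflection in Lemma \ref{lem:real}. That lemma and \eqref{eq:bias} therefore give predictive densities with $r\le\epsilon_n$ and $b=0$.

\emph{Error probability.}
Let $\theta\in\Omega_{j_*}^*$. By Lemma \ref{lem:S}, we can choose $\bar\lambda$, independently of $\theta$ and $\beta$, so large that $\|\Xi_j\|>\bar\lambda$ implies
\[
S(j,\omega)-S(j_*,\omega)>2kM/\phi+|m^\circ(j)-m^\circ(j_*)|
\]
with probability at least $1-\phi$. On this event $\IC(j)>\IC(j_*)$, whatever the values of $\chi$.

Now let $\|\Xi_j\|\le\bar\lambda$, which includes all $j\supset j_*$. In an orthonormal basis of the range of $I_n-P_j$, the matrix $(I_n-P_j)Y\Sigma^{-1/2}$ has independent normal entries of unit variance, and its mean lies in a bounded set. Multiplying it by $e^{u/(2p)}$ adds $u$ to $\log|W_j|$. As $u\to0$, this changes its law by $o(1)$ in total variation, uniformly in $\theta$. By \eqref{eq:equi}, for large $\beta$,
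\begin{equation}\label{eq:rare}
\Pr\{\chi(\beta\log|W_j|)\ne1\}\le2\phi.
\end{equation}
The exceptional events so far have total probability at most $2|\cJ|\phi=e^{-L}/2$. Outside them, every $j$ with $\|\Xi_j\|\le\bar\lambda$ satisfies
\[
m(j)-m(j_*)=m^\circ(j)-m^\circ(j_*)+(k_j-k_{j_*})M.
\]
For $j\supsetneq j_*$ and large $n$ this is at least $M$, and for every $j$ it is $O(L+p)$. By \eqref{eq:crude} and Lemma \ref{lem:under}, the remaining probability of error is $o(e^{-L})$. Hence $\alpha\le e^{-L}$ for large $n$.

\emph{Variance.}
On $\Omega_j$ we have $\Xi_j=0$, so \eqref{eq:rare} applies. It gives $v\le k^2M^2(1+2/\phi)=O((L+p)^2e^L)$. \qed

\end{document}
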